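# Unequal Wages Do Not Require Punishment: A Short Proof of Discrimination at Equilibrium in a Symmetric Hiring Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrimination in hiring is usually traced to some prior difference between groups. However, Kamp and Fish (2024) showed that a market of identical agents who bargain over wages has subgame perfect equilibria with unequal pay. Their proof uses strategies that track deviations, imports a bargaining theorem of Ponsatí and Sákovics (1998), and solves a system of inequalities to show that suitable opening offers exist. We give a short, self-contained proof of their full theorem. First, we write the opening offers in closed form. Second, we let a rejected proposer leave at random, with a probability that makes rejection worth exactly the prescribed offer. Each incentive constraint can then be checked in one line. The argument also covers pure strategies and any finite number of firm and candidate types.

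## 1 Introduction

As hiring and wage setting become automated, it matters where unequal outcomes come from. Most work on algorithmic fairness looks for their source in unequal skills, data, or costs. Kamp and Fish (2024) showed that no such difference is needed. In their market, every match produces the same surplus and each side is equally likely to propose first. Still, their main theorem gives a continuum of subgame perfect equilibria (SPE), including some in which one group of candidates earns much more than another.

Their proof, the only one we know of, has three parts. It defines strategies as automata that enter a threat state after a deviation. It reduces the market to a two-player game, where subgame perfection is taken from Ponsatí and Sákovics (1998). Finally, it shows that suitable opening offers exist by intersecting intervals, solving the resulting inequalities, and discarding the redundant ones.

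In this paper, we replace these steps with two observations. (1) The three conditions on wages in the theorem all say the same thing: an agent's share exceeds her outside option by at least $(1-\delta)/2$, where $\delta$ is the discount factor. So the opening offer can be the responder's share minus $(1-\delta)/2$. (2) A rejected proposer who is indifferent about leaving can leave with any probability. The right probability makes rejection worth exactly the prescribed offer, so nobody needs to track deviations. We use no outside result on bargaining or dynamic games.

Section 2 discusses earlier work and what we take from it. Section 3 gives the model, the theorem, and the idea of the proof. The appendix contains the complete proof.

## 2 Related Work

### 2.1 Discrimination in Hiring Markets

Fish and Stark (2022) study how beliefs about outside options sustain unequal outcomes in a hiring game. Kamp and Fish (2024) make the agents symmetric and the outside options endogenous, and they obtain subgame perfection. The model, Theorem 1, and the statement of Proposition 3 are theirs. Our contribution is a simpler equilibrium and its proof.

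### 2.2 Bargaining with Outside Options

The alternating-offers game of Rubinstein (1982) has a unique SPE, but uniqueness can fail when a proposer may leave after a rejection (Shaked 1994). Closest to our argument is Ponsatí and Sákovics (1998), who let both players leave. From their strategies, as adapted by Kamp and Fish, we keep the counteroffer that gives a rejected proposer exactly her outside option. The range of offers this supports is also theirs. However, in those strategies the decision to leave depends on the offer that was rejected, while in ours it does not.

### 2.3 Randomization and Indifference

Random breakdown appears in Binmore, Rubinstein, and Wolinsky (1986), and random opportunities to leave appear in Ponsatí and Sákovics (2001). In these works the probabilities are part of the game, whereas our agents choose them. Using an indifferent player's randomization to set her opponent's continuation value is a familiar device in repeated games (Piccione 2002; Ely and Välimäki 2002). To pass from single deviations to arbitrary ones, we write out the standard argument for nonnegative rewards (Blackwell 1967).

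## 3 Discriminatory Equilibria via Random Exit

In this section, we recall the market of Kamp and Fish, state their theorem, and explain why it holds.

### 3.1 The Market Model

Firms and candidates are matched in a large market whose composition does not change over time. In each new match, an agent's partner has an observed type drawn from a fixed distribution, independently of the past. Types have no effect on the surplus or on the rules.

A matched pair bargains over a surplus of 1, and a fair coin selects the first proposer. Each round goes as follows.

1. The proposer offers the responder a share $y\in[0,1]$.
2. If the responder accepts, they receive $1-y$ and $y$ respectively and leave the market.
3. If the responder rejects, both decide simultaneously whether to opt out. If either does, both are rematched and their future payoffs are multiplied by $\tau\in[0,1]$. Otherwise, they swap roles for another round and their future payoffs are multiplied by $\delta\in(0,1)$.

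An agent who never reaches agreement gets 0. As in Kamp and Fish's theorem and its proof, agreement in the first round is undiscounted. A strategy profile is an SPE if no agent, after any history, can raise her expected continuation payoff by changing her strategy.

### 3.2 Disparity at Equilibrium

Suppose there is one type of firm, $f$, and two types of candidates, $c_1$ and $c_2$. A firm meets $c_1$ with probability $p$ and $c_2$ with probability $1-p$.

**Theorem 1** (Kamp and Fish 2024). *Let $\tau\le\frac{\delta^2}{1+\delta}$, and let $p,w_1,w_2\in[0,1]$ satisfy*

$$w_k\le\frac12\left(\frac{1+\delta-2\tau}{1-\tau}\right)\quad\text{for }k\in\{1,2\},\tag{1}$$

$$w_1\ge\frac12\left(\frac{1-\delta+2\tau(1-p)w_2}{1-\tau p}\right),\tag{2}$$

$$w_2\ge\frac12\left(\frac{1-\delta+2\tau p\,w_1}{1-\tau(1-p)}\right).\tag{3}$$

*Then the market has an SPE whose expected payoffs are $pw_1+(1-p)w_2$ for firms, $1-w_1$ for $c_1$ candidates, and $1-w_2$ for $c_2$ candidates.*

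To see why, consider a proposer $i$ and a responder $j$ with outside options $u_i$ and $u_j$. If bargaining continues after a rejection, let $j$ counteroffer $u_i/\delta$. Then $i$ gets $u_i$ whether she leaves or stays, while $j$ gets $u_j$ if she leaves and $\delta-u_i$ if she stays. By randomizing, $i$ can make rejection worth any amount in $[u_j,\delta-u_i]$ to $j$. She offers that amount, and $j$ accepts. Conditions (1)–(3) put our opening offers in this interval, and the bound on $\tau$ does the same for the counteroffers.

### 3.3 Discussion

For an example, take $\delta=0.9$, $\tau=0.4$, $p=\frac12$, $w_1=\frac14$, and $w_2=\frac34$, so that $c_1$ candidates earn three times as much as $c_2$ candidates. A firm opens by offering $0.7$ to $c_1$ and $0.2$ to $c_2$. If its opening offer is rejected, it always keeps bargaining with $c_1$, but it leaves $c_2$ with probability $\frac56$. Neither response costs the firm anything, and neither occurs on the equilibrium path.

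Nobody in this equilibrium is punished for an earlier action. Offers, acceptance thresholds, and exit probabilities depend only on the types of the proposer and responder and on whether the match has just begun. A shared expectation about who gets a second round of negotiation is enough to sustain the wage gap.

## Appendix A: Section 3 Proofs

We first fix notation and define the strategies. For types $i$ and $j$ on opposite sides of the market, let $W_{ij}\in[0,1]$ be the share we want $i$ to receive on average when matched with $j$, where $W_{ij}+W_{ji}=1$. Set

$$h=\frac{1-\delta}{2},\qquad u_i=\tau\,\mathbb E_j[W_{ij}]\in[0,\tau],$$

where the expectation is over the type of $i$'s partner in a new match.

For a round in which $i$ proposes to $j$, let

$$r=\begin{cases}W_{ji}-h&\text{in the first round of a match,}\\ u_j/\delta&\text{in every later round,}\end{cases}$$

and choose $q\in[0,1]$ such that

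$$r=q\,u_j+(1-q)(\delta-u_i).\tag{4}$$

We check below that this is possible. The profile $\pi$ prescribes the following after every history.

| Role | Bargaining | After a rejection |
|---|---|---|
| Proposer $i$ | Offer $r$ | Opt out with probability $q$ |
| Responder $j$ | Accept $y$ iff $y\ge r$ | Stay |

Theorem 1 is a special case of the following proposition.

**Proposition 2.** *Suppose $\tau\le\frac{\delta^2}{1+\delta}$ and*

$$W_{ij}\ge u_i+h\quad\text{for all types } i,j \text{ on opposite sides.}\tag{5}$$

*Then $\pi$ is well defined, and it is an SPE in which $i$ has expected payoff $W_{ij}$ when matched with $j$.*

*Proof.* **The profile is well defined.** It suffices to show

$$u_j\le r\le\delta-u_i,\tag{6}$$

since then $r\in[0,1]$ and (4) has a solution $q\in[0,1]$. In the first round, $r=W_{ji}-h=\delta-(W_{ij}-h)$, so both inequalities are instances of (5). In later rounds, $r=u_j/\delta\ge u_j$ and $r+u_i\le\tau/\delta+\tau\le\delta$.

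**Payoffs.** Under $\pi$, every opening offer is accepted. So in a new match with $j$, agent $i$ expects $\frac12(W_{ij}+h)+\frac12(W_{ij}-h)=W_{ij}$. Being sent back to the market is therefore worth $u_i$ to her, after any history.

**Single deviations.** Take any round in which $i$ proposes to $j$, and suppose all later rounds and matches follow $\pi$. After a rejection, the payoffs to $(i,j)$ are

$$(u_i,\;u_j)\ \text{ if someone opts out},\qquad \delta\left(\frac{u_i}{\delta},\;1-\frac{u_i}{\delta}\right)=(u_i,\;\delta-u_i)\ \text{ otherwise.}$$

We go backwards through the round.

- *Opting out.* Agent $i$ gets $u_i$ either way, so any probability is optimal for her. Staying is optimal for $j$, since $\delta-u_i\ge u_j$ by (6).
- *Responding.* By (4), rejecting any offer is worth exactly $r$ to $j$. So it is optimal to accept $y$ iff $y\ge r$.
- *Proposing.* An offer $y\ge r$ gives $i$ the payoff $1-y\le 1-r$. A lower offer is rejected and gives her $u_i$, which is less than $1-r$ by (6). So it is optimal to offer $r$.

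**Arbitrary deviations.** Fix an agent, a history, and any strategy $\sigma$ for her, with all others following $\pi$. Let $V_n$ be her expected payoff if she uses $\sigma$ for her next $n$ decisions and $\pi$ afterwards. The previous step, applied at decision $n+1$, gives $V_{n+1}\le V_n$. Payoffs are nonnegative, so the expected payoff that $\sigma$ collects from plays in which she makes at most $n$ decisions is at most $V_n\le V_0$. Every play that pays her a positive amount involves finitely many of her decisions. Letting $n\to\infty$, monotone convergence shows that $\sigma$ earns at most $V_0$, which is her payoff under $\pi$. ∎

We now deduce the theorem.

*Proof of Theorem 1.* Take $W_{fc_k}=w_k$ and $W_{c_kf}=1-w_k$, so that $u_f=\tau(pw_1+(1-p)w_2)$ and $u_{c_k}=\tau(1-w_k)$. The denominators in (1)–(3) are positive because $\tau<1$. Clearing them gives

$$\begin{aligned}
(1-\tau)w_k&\le 1-h-\tau, &&\text{that is,}& 1-w_k&\ge u_{c_k}+h,\\
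(1-\tau p)w_1&\ge h+\tau(1-p)w_2, &&\text{that is,}& w_1&\ge u_f+h,\\
(1-\tau(1-p))w_2&\ge h+\tau p\,w_1, &&\text{that is,}& w_2&\ge u_f+h.
\end{aligned}$$

These are exactly the inequalities (5), so Proposition 2 gives an SPE with the stated payoffs. ∎

### A.1 Extending to Pure Strategies and Sequential Opting Out

The profile $\pi$ randomizes only off the equilibrium path, and even this can be avoided. Let the proposer opt out iff the rejected offer satisfies $y\ge r$, which is the rule Kamp and Fish adapt from Ponsatí and Sákovics. Only the *Responding* line of the proof changes. If $y\ge r$, rejection is worth $u_j\le r\le y$. If $y<r$, it is worth $\delta-u_i\ge r>y$. So the same threshold is optimal, and Proposition 2 and Theorem 1 hold in pure strategies.

The *Opting out* line shows that each agent's choice is optimal whatever the other chooses. Both versions therefore remain SPE if the two opt-out decisions are made in sequence, in either order.

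### A.2 Extending to $m$ Firm Types and $n$ Candidate Types

Proposition 2 does not depend on the number of types, so it also proves the extension that Kamp and Fish sketch in their appendix. Suppose a candidate meets firm type $f_a$ with probability $p_a$, and a firm meets candidate type $c_b$ with probability $s_b$.

**Proposition 3** (Kamp and Fish 2024). *Let $\tau\le\frac{\delta^2}{1+\delta}$. Suppose that, for all $a\in[m]$ and $b\in[n]$, the shares $w_{ab}\in[0,1]$ satisfy*

$$2(1-\tau p_a)\,w_{ab}\le 1+\delta-2\tau p_a-2\tau\sum_{a'\ne a}p_{a'}(1-w_{a'b}),$$

$$2(1-\tau s_b)\,w_{ab}\ge 1-\delta+2\tau\sum_{b'\ne b}s_{b'}w_{ab'}.$$

*Then the market has an SPE whose expected payoffs are $\sum_b s_bw_{ab}$ for $f_a$ and $\sum_a p_a(1-w_{ab})$ for $c_b$.*

*Proof.* Take $W_{f_ac_b}=w_{ab}$ and $W_{c_bf_a}=1-w_{ab}$. The two conditions rearrange to $1-w_{ab}\ge u_{c_b}+h$ and $w_{ab}\ge u_{f_a}+h$. These are the inequalities (5), so Proposition 2 applies. ∎
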